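# Multi-Objective Stochastic Games with Max-Min Criterion: A Polynomial Reduction to a Single Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-objective stochastic game, an agent must reach each of $K$ target sets with a prescribed probability against an adversary. The known algorithms for approximating the achievable probabilities either have no bound on their running time or take at least exponential time, even for $K=2$. We prove that for every fixed $K$, approximation within $\epsilon$ reduces to one single-objective simple stochastic game, in time polynomial in the input length and $1/\epsilon$. The game need not terminate, and its transition probabilities are arbitrary rationals. Approximation with $K$ objectives is therefore polynomially equivalent to approximation with one, and $\epsilon$-optimal policies need only polynomially many memory states. The proof differentiates an entropy-regularized Bellman fixed point, following the analysis of constrained max-min reinforcement learning by Park et al. (2026), and bounds the derivative with a new martingale inequality.

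## 1 Introduction

Turn-based stochastic games model a controller that faces both randomness and a hostile environment. With one reachability objective they are called *simple stochastic games* (SSGs). In an SSG both players have optimal memoryless strategies, and comparing the value with a rational number is in $\mathrm{NP}\cap\mathrm{coNP}$ (Condon, 1992).

Most specifications contain several requirements. Let $J_k(\pi)$ be the worst-case probability that a policy $\pi$ meets requirement $k$, and let $C_k$ be the desired level. The quantity of interest is the max-min margin $\sup_\pi\min_k(J_k(\pi)-C_k)$. As $C$ varies, this margin describes the whole Pareto frontier. Without an adversary it is computed by linear programming (Etessami et al., 2008).

With an adversary, however, optimal policies may need infinite memory (Chen et al., 2013a). For games that terminate almost surely, value iteration approximates the frontier, but its iteration bound grows with the duration of play, which can be exponential in the input length. For general games, Ashok et al. (2020) gave an approximation algorithm with no bound on its running time. To our knowledge, no subexponential bound on time or memory was known, even for two objectives and constant accuracy.

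Two natural approaches run into difficulty. First, one cannot simply optimize a weighted sum, because the adversary may attack each objective with a different strategy. Second, one can store the remaining obligations in the state and round them to a grid. But every move then adds a rounding error, so the usual analysis needs a grid that becomes finer as the play becomes longer.

In this paper, we show that the grid only has to be fine relative to the *number of states*. The starting point is an idea of Park et al. (2026). They regularize a constrained max-min problem by entropy and treat objective weights and constraint multipliers as one parameter of the Bellman fixed point. All its derivatives are then evaluated under one softmax policy, and its curvature is controlled by a covariance. We apply this idea with a multiplier that prices rounding error. The derivative in the obligations is a martingale of objective weights. The derivative in the price is controlled by the covariation of these weights with the obligations. Finally, we prove that each state contributes little covariation, however often it is visited.

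The paper makes three contributions:

- We reduce $\epsilon$-approximation of an $n$-state game with $K$ objectives to one SSG with $(2n/\epsilon)^{O(K^7)}$ states. The same bound holds for the memory of an $\epsilon$-optimal policy (Theorem 3.6).
- We prove a power-law bound on the covariation that a martingale can accumulate on the gradient graph of a convex function (Theorem 3.5).
- We derive consequences for complexity, Pareto frontiers, and robust constrained max-min control with a discount factor written in binary (Section 5).

## 2 Background

A *game* has $n$ states, an initial state $s_0$, and target sets $F_1,\dots,F_K$. Each state belongs to the agent, to the adversary, or to chance. The owner selects the next state among the successors, and chance uses a rational law $T(\cdot|s)$. We assume that each state has one or two successors. This is arranged by adding at most one state per edge.

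Policies $\pi$ of the agent and $\nu$ of the adversary may randomize and depend on the history. For a rational $C\in[0,1]^K$, define

$$
J_k(\pi):=\inf_\nu \Pr{}^{\pi,\nu}(F_k\text{ is visited}),\qquad v(C):=\sup_\pi\min_{1\le k\le K}\big(J_k(\pi)-C_k\big). \tag{1}
$$

An SSG is the case $K=1$, $C=0$.

We also use *terminal games*. Instead of targets, these have terminal states with rewards $r(s)\in[0,1]^K$, and an infinite play earns the zero vector. Here $J_k(\pi):=\inf_\nu\mathbb E^{\pi,\nu}[r_k]$, and $v(C)$ is defined as in (1). Let $H(s)$ be the supremum, over both players' policies, of the expected number of moves from $s$. The game is *stopping* if $H$ is finite. In that case every allowed move from a nonterminal state satisfies

$$
\mathbb E[H(s')]\le H(s)-1. \tag{2}
$$

Agent states and chance states are together called *betting states*. For such a state, $\mathcal P(s)$ is the convex set of allowed laws of the next state. It consists of all laws on the successors for an agent state, and of $T(\cdot|s)$ alone for a chance state.

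We write $|\cdot|$ for the Euclidean norm, $\Delta x_t:=x_{t+1}-x_t$, and $\mathbb E_t$ for expectation given the history up to time $t$. A function $f$ is *$\Lambda$-semiconvex* if $f+\frac\Lambda2|\cdot|^2$ is convex.

## 3 Max-Min Framework for Stochastic Games

### 3.1 Theoretical Foundation

Fix a terminal game with $N$ states, a threshold vector $C$, and parameters

$$
0<\eta\le \frac1{5K},\qquad 0<h\le\frac{\eta^2}4 .
$$

We give the agent an *account* $x\in\mathbb R^K$, initially zero. At a betting state it chooses a *fair lottery*, meaning a finitely supported law of $(s',d)$ such that the law of $s'$ lies in $\mathcal P(s)$ and $\mathbb E[d]=0$. The account becomes $x+d$. Moves of the adversary leave the account unchanged. At termination the agent receives the scalar payoff

$$
\min_k\big(r_k(s)-C_k+x_k\big). \tag{3}
$$

For example, let $C=0$ and let a fair coin select the reward $(1,0)$ or $(0,1)$. Without bets, (3) is zero. The bets $(-\frac12,\frac12)$ and $(\frac12,-\frac12)$ raise it to the max-min value $\frac12$.

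In the *grid game*, the account must stay in

$$
\mathcal X:=h\mathbb Z^K\cap[-5/\eta,5/\eta]^K .
$$

An infinite play pays $-B$, where $B:=1+5/\eta$. The fair lotteries at each pair $(x,s)$ form a polytope, whose vertices we take as the agent's actions. Replacing each payoff $g\in[-B,B]$ by a coin that reaches a target with probability $(g+B)/(2B)$ turns this game into an SSG. Let $\hat v(C)$ be its value on the original payoff scale.

**Proposition 3.1.** *An optimal memoryless strategy of the grid game yields a policy $\pi$, with memory set $\mathcal X$ and randomized memory updates, such that $\min_k(J_k(\pi)-C_k)\ge\hat v(C)$. In particular, $\hat v(C)\le v(C)$.* (Proof: See Appendix A.)

The task is to prove a reverse inequality that does not involve $H$. For the rest of this subsection, the game is stopping.

We return to unrestricted accounts and charge for bets. The rounding error of a bet will be measured by the Huber function

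$$
\phi_h(d):=\begin{cases}|d|^2,&|d|\le h,\\ 2h|d|-h^2,&|d|>h.\end{cases}
$$

It is convex and continuously differentiable, with $|\nabla\phi_h|\le2h$ and $\min(|d|^2,h|d|)\le\phi_h(d)\le|d|^2$.

Choose $\beta>0$ with $\beta(H(s_0)\ln2+\ln K)\le\eta$. Write $\operatorname{smin}_i a_i:=-\beta\ln\sum_i e^{-a_i/\beta}$ for the entropy-regularized minimum. For a price $u\in[\eta,\eta^{-2}]$, consider the Bellman equation

$$
V_u(x,s)=\begin{cases}
\operatorname{smin}_k\,(r_k(s)-C_k+x_k),& s\text{ terminal},\\[2pt]
\operatorname{smin}_{s'}V_u(x,s'),& s\text{ adversarial},\\[2pt]
\sup\ \mathbb E\big[V_u(x+d,s')-\eta|d|^2-u\phi_h(d)\big],& s\text{ betting},
\end{cases} \tag{4}
$$

where $s'$ is a successor of $s$ and the supremum is over fair lotteries. The corresponding policy of the adversary is

$$
\nu_u(s'|x,s)\propto\exp\big(-V_u(x,s')/\beta\big). \tag{5}
$$

The coefficient $\beta$ is used only in the analysis.

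**Proposition 3.2.** *Equation (4) has a unique solution among functions that are $1$-Lipschitz in $x$ and differ from $\min_kx_k$ by a bounded amount. It has the following properties.*

1. *It is Lipschitz in $u$, uniformly in $x$, and $V_u(x,s)\le1+\min_k(x_k-C_k)$.*
2. *The supremum in (4) is attained. For every optimal lottery there is $\lambda\in\mathbb R^K$ such that each atom $(s',d)$ satisfies $|d|\le2/\eta$, and $d$ maximizes*
$$e\mapsto V_u(x+e,s')-\eta|e|^2-u\phi_h(e)-\langle\lambda,e\rangle .$$
3. *The function $V_u(\cdot,s)$ is $(H(s)+1)/\beta$-semiconvex.*

(Proof: See Appendix B.)

Part 3 is the counterpart of the covariance bound on the Hessian in Park et al. (2026). Only the finiteness of its constant will matter.

The two ends of the price interval connect the two values that we want to compare.

**Proposition 3.3.** *We have*

$$
V_\eta(0,s_0)\ge v(C)-(2K+1)\eta,\qquad \hat v(C)\ge V_{\eta^{-2}}(0,s_0)-\eta .
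$$

(Proof: See Appendix C.)

It remains to show that $V_u$ changes little as the price rises. Call a set $\Gamma\subset\mathbb R^K\times\mathbb R^K$ *$\rho$-cyclic* if any three of its points $(x^i,y^i)$, not necessarily distinct, satisfy

$$
\sum_{i=0}^2\langle y^i,x^{i+1}-x^i\rangle\le\rho\sum_{i=0}^2|x^{i+1}-x^i|,\qquad x^3:=x^0. \tag{6}
$$

The gradient graph of a convex function is $0$-cyclic.

**Theorem 3.4.** *Let $\rho:=4h/\eta^2$ and $u\in(\eta,\eta^{-2})$. Suppose that $(u,x)\mapsto V_u(x,s_0)$ is differentiable at $(u,x_0)$. The agent can choose optimal lotteries so that the play $(x_t,s_t)$ from $(x_0,s_0)$ against (5), held constant after termination, has the following properties.*

1. *The gradient $w_t:=\nabla_xV_u(x_t,s_t)$ exists and is a martingale. Along the same play,*
$$
-\partial_uV_u(x_0,s_0)\le\mathbb E\sum_t\phi_h(\Delta x_t). \tag{7}
$$
2. *The martingale $y_t:=2\eta x_t-w_t$ satisfies*
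$$
\min(|\Delta x_t|,|\Delta y_t|)\le\rho,\qquad \mathbb E_t\langle\Delta x_t,\Delta y_t\rangle\le-u\,\mathbb E_t\phi_h(\Delta x_t). \tag{8}
$$
3. *For each betting state $s$ there is a $\rho$-cyclic set $\Gamma_s$ that contains $(x_t,y_t)$ whenever $s_t=s$.*

(Proof: See Appendix D.)

At termination, $w_t$ is a softmax distribution over the objectives. Hence $w_t$ always lies in the simplex, and it plays the role of the max-min weight vector. The regularization ensures that the single policy (5) serves for both derivatives in part 1.

By (7) and (8), sensitivity to the price is bounded by a covariation. The next theorem bounds the share of each state.

**Theorem 3.5.** *Let $\kappa:=1/(10^6K)$ and $\alpha:=1/\lceil16\kappa^{-3}\ln(2/\kappa^2)\rceil$. Let $0<\rho\le1$, and let $\Gamma$ be $\rho$-cyclic. Suppose that $Y_t=(x_t,y_t)$, $0\le t\le m$, is a martingale in $\mathbb R^K\times\mathbb R^K$ on a finite probability space, with*

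$$
\min(|\Delta x_t|,|\Delta y_t|)\le\rho,\qquad\mathbb E_t\langle\Delta x_t,\Delta y_t\rangle\le0. \tag{9}
$$

*Then*

$$
\mathbb E\sum_{t<m}\mathbf 1\{Y_t\in\Gamma\}\,|\langle\Delta x_t,\Delta y_t\rangle|\le2\rho^\alpha\Big(1+\mathbb E\sum_{t<m}|\Delta Y_t|^2\Big).
$$

(Proof: See Appendix E.)

The proof is an induction on scales. If the martingale often leaves a neighborhood of $\Gamma$, part of its variance is spent away from $\Gamma$. If it stays close, (6) forces $x$ and $y$ to move in nearly orthogonal subspaces. A linear change of variables then lowers the variance and preserves the covariation. Either alternative gains a fixed factor at each scale.

### 3.2 Algorithm and Approximation Analysis

Given a game with targets, we build a terminal game $\mathcal G^+$ as follows. We add to the state the set $I$ of indices of the targets visited so far. Before every move, we insert an agent state at which the agent may quit and receive the indicator vector of $I$. This game has at most $N:=2^K(2n+1)$ states.

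**Algorithm 1** (Reduction to a single objective)

*Input:* a game, thresholds $C$, and a rational $\epsilon\in(0,1]$.

1. Construct $\mathcal G^+$.
2. Set $\eta:=\epsilon/(5K)$ and $h:=\frac{\eta^2}{4}(\eta^4/N)^{1/\alpha}$.
3. Construct the grid game of $\mathcal G^+$ as an SSG.
4. Solve this SSG. Return $\hat v(C)$ and the policy of Proposition 3.1, continued arbitrarily after quitting.

**Theorem 3.6.** *For every game, the value and the policy $\pi$ returned by Algorithm 1 satisfy*

$$
v(C)-\epsilon\ \le\ \hat v(C)\ \le\ \min_k\big(J_k(\pi)-C_k\big)\ \le\ v(C).
$$

*The number of states of the SSG and the number of memory states of $\pi$ are at most $(2n/\epsilon)^{O(K^7)}$, whatever the transition probabilities. Steps 1–3 take time $(2n/\epsilon)^{O(K^7)}$ times a polynomial in the input length.* (Proof: See Appendix F.)

## 4 Related Work

**Multi-objective stochastic games.** Chen et al. (2013a) proved that exact achievability is PSPACE-hard when $K$ is part of the input, and gave value iteration for stopping games. Chen et al. (2013b) synthesized approximate policies that keep a vector of promised values in a randomly updated memory. Our account is a form of this memory. Their approximation bounds depend on the duration of play. Brenguier and Forejt (2016) proved decidability for stopping games with two objectives. Ashok et al. (2020) removed the stopping assumption for approximation, and theirs is the closest result to Theorem 3.6. We replace their convergence guarantee by a polynomial reduction for each fixed $K$.

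**Max-min and constrained reinforcement learning.** Park et al. (2024) used entropy to remove the indeterminacy of max-min policies. Park et al. (2026) derived the joint gradient formula and the covariance Hessian on which Proposition 3.2 and Theorem 3.4 are modeled. Their setting has no adversary. They differentiate in the weights and obtain returns, whereas we differentiate in the thresholds and obtain weights. The expected minimum studied by Fan et al. (2023) is the payoff (3) without bets. Rounded budgets give approximation schemes for constrained MDPs whose cost is polynomial in the horizon (McMahan, 2025).

**Martingale methods.** Shifting each objective by a state variable is the idea behind the dual game of De Meyer (1996). Ziliotto (2024) rounded belief martingales, uniformly in the discount factor, in absorbing games with incomplete information. His argument finds strategies with bounded $L^1$-variation, and it suggested our use of unbiased rounding. The pair $(x_t,y_t)$ is an approximate bi-martingale in the sense of Aumann and Hart (1986). Affine renormalization across scales is familiar from Monge–Ampère regularity theory (Caffarelli, 1990). We know of no earlier form of Theorem 3.5.

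## 5 Applications

### 5.1 Complexity of Approximation

**Corollary 5.1.** *Fix $K$, and let $1/\epsilon$ be given in unary.*

1. *Some language in $\mathrm{NP}\cap\mathrm{coNP}$ contains all instances with $v(C)\ge0$ and no instance with $v(C)<-\epsilon$.*
2. *The value $v(C)$ has an additive fully polynomial approximation scheme if and only if the value of an SSG has one.*
3. *With an SSG solver as an oracle, one can compute in polynomial time a list of policies such that, for every policy $\pi'$, some listed $\pi$ has $J_k(\pi)\ge J_k(\pi')-2\epsilon$ for all $k$.*

*Proof.* For part 1, test whether $\hat v(C)\ge-\epsilon$. For part 2, an error of $\epsilon/(2B)$ in the SSG gives an error of at most $2\epsilon$ in $v(C)$. Conversely, an SSG is the instance with equal targets and $C=0$. For part 3, run Algorithm 1 for every $C\in\epsilon\mathbb Z^K\cap[0,1]^K$, and consider the $C$ obtained by rounding $J(\pi')$ down. ∎

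A recent preprint (OpenAI, 2026) gives a deterministic algorithm that finds the states of nonnegative value in a turn-based stochastic mean-payoff game of binary length $\ell$, using $2^{O(\log^2(\ell+2))}$ bit operations. This includes comparing an SSG value with a rational number. Granting that result, binary search approximates $v(C)$ in quasipolynomial time for fixed $K$. It does so in singly exponential time when $K$ is part of the input. Nothing else in this paper depends on that preprint.

### 5.2 Robust Constrained Max-Min Control

Consider a game with state rewards in $[0,1]^{K+L}$ and a discount factor $\gamma$. Define the robust returns

$$
J_k(\pi):=\inf_\nu\mathbb E^{\pi,\nu}\Big[(1-\gamma)\sum_t\gamma^tr_k(s_t)\Big].
$$

The robust version of the problem of Park et al. (2026) is to maximize $\min_{k\le K}J_k(\pi)$ subject to $J_{K+l}(\pi)\ge C^{(l)}$ for $l\le L$, where $C^{(l)}\in[0,1]$.

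**Corollary 5.2.** *Fix $K+L$ and suppose that the problem is feasible. With an SSG oracle, one can find a $2\epsilon$-optimal policy that violates each constraint by at most $\epsilon$. The time is polynomial in $1/\epsilon$ and the input length, with $\gamma$ written in binary. The memory bound does not depend on $\gamma$.*

*Proof.* Let chance end the play with probability $1-\gamma$ at each step. If it ends at $s$, a chain of coin flips visits target $k$ with probability $r_k(s)$. The returns then take the form (1). Run Algorithm 1 with thresholds $(a,\dots,a,C^{(1)},\dots,C^{(L)})$ for each $a\in\epsilon\mathbb Z\cap[0,1]$, and take the largest $a$ with $\hat v\ge-\epsilon$. Every $a$ not exceeding the optimum passes this test. ∎

## 6 Conclusion

For a fixed number of objectives, approximating a stochastic game is as hard as approximating a simple stochastic game and no harder. Polynomially many memory states suffice, regardless of how long play lasts. Both facts follow from pricing rounding error and differentiating a regularized value in that price. Appendix G lists what remains open.

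## Impact Statement

This work is theoretical and reports no experiments. It concerns the resources needed to certify several requirements at once against a worst-case environment.

## References

- Ashok, P., Chatterjee, K., Křetínský, J., Weininger, M., and Winkler, T. Approximating values of generalized-reachability stochastic games. *LICS*, 2020.
- Aumann, R. J. and Hart, S. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 1986.
- Brenguier, R. and Forejt, V. Decidability results for multi-objective stochastic games. *ATVA*, 2016.
- Caffarelli, L. A. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Annals of Mathematics*, 1990.
- Chen, T., Forejt, V., Kwiatkowska, M., Simaitis, A., and Wiltsche, C. On stochastic games with multiple objectives. *MFCS*, 2013a.
- Chen, T., Kwiatkowska, M., Simaitis, A., and Wiltsche, C. Synthesis for multi-objective stochastic games: An application to autonomous urban driving. *QEST*, 2013b.
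- Condon, A. The complexity of stochastic games. *Information and Computation*, 1992.
- De Meyer, B. Repeated games, duality and the central limit theorem. *Mathematics of Operations Research*, 1996.
- Etessami, K., Kwiatkowska, M., Vardi, M. Y., and Yannakakis, M. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 2008.
- Fan, Z., Peng, N., Tian, M., and Fain, B. Welfare and fairness in multi-objective reinforcement learning. *AAMAS*, 2023.
- McMahan, J. Polynomial-time approximability of constrained reinforcement learning. *ICML*, 2025.
- OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, 2026.
- Park, G., Byeon, W., Kim, S., Havakuk, E., Leshem, A., and Sung, Y. The max-min formulation of multi-objective reinforcement learning: From theory to a model-free algorithm. *ICML*, 2024.
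- Park, G., Nam, H., Byeon, W., Leshem, A., and Sung, Y. Constrained multi-objective reinforcement learning with max-min criterion. *ICML*, 2026.
- Ziliotto, B. Mertens conjectures in absorbing games with incomplete information. *Annals of Applied Probability*, 2024. arXiv:2106.09405.

## A Proof of Soundness

*Proof of Proposition 3.1.* The policy stores the account. At an agent state it draws $(s',d)$ from the prescribed lottery. At a chance state it observes $s'$ and draws $d$ from the conditional law.

Against any adversary, $x_t$ is a bounded martingale. It therefore converges, and $\mathbb E[x_\infty]=0$. On every play, finite or infinite, the grid payoff is at most $r_k-C_k+x_{\infty,k}$ for each $k$. Taking expectations gives $\hat v(C)\le\mathbb E[r_k]-C_k$. ∎

## B Proof of Regularity

*Proof of Proposition 3.2.* **Optimal lotteries.** Let $f$ be $1$-Lipschitz in $x$. Fix $x$, a betting state $s$, and a law $p\in\mathcal P(s)$. Define

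$$
D(\lambda):=\sum_{s'}p(s')\max_d\big[f(x+d,s')-\eta|d|^2-u\phi_h(d)-\langle\lambda,d\rangle\big].
$$

This function is finite and convex. It is also coercive, as the choice $d=-\lambda/|\lambda|$ shows. Let $\lambda$ minimize it.

Every fair lottery with marginal $p$ earns at most $D(\lambda)$. Equality holds exactly when all its atoms are maximizers. The subdifferential of $D$ is minus the $p$-weighted sum of the convex hulls of the sets of maximizers, and it contains zero at $\lambda$. By Carathéodory's theorem, some fair lottery attains $D(\lambda)$ with at most $K+1$ atoms per successor.

Since $2uh\le1$, the function $d\mapsto f(x+d,s')-u\phi_h(d)$ is $2$-Lipschitz. Every maximizer thus satisfies $|2\eta d+\lambda|\le2$. Averaging over the lottery gives $|\lambda|\le2$, and hence $|d|\le2/\eta$.

The supremum over all marginals can therefore be restricted to a compact family $\mathcal L(s)$. It consists of the fair lotteries with $K+1$ atoms per successor, some possibly of probability zero, and with all bets of norm at most $2/\eta$. The supremum is attained on this family. Applying the argument above to the marginal of any optimal lottery proves part 2.

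**Fixed point.** Let $\mathcal T_u$ be the right side of (4), acting on functions in the stated class that have the prescribed terminal values. It preserves the Lipschitz bound. It also keeps $f-\min_kx_k$ bounded: at a betting state, use Jensen's inequality for the upper bound and $d=0$ for the lower bound.

By (2), $\mathcal T_u$ is a contraction with factor $1-1/\max_sH(s)$ for the distance $\sup|f-g|/H(s)$, taken over all $x$ and all nonterminal $s$. This gives a unique fixed point. The bound on the bets gives $|\mathcal T_uf-\mathcal T_{u'}f|\le4|u-u'|/\eta^2$, so the fixed point is Lipschitz in $u$.

Start value iteration from $\operatorname{smin}_k(x_k-C_k)$ at nonterminal states. Jensen's inequality and $\operatorname{smin}\le\min$ show that every iterate is at most $1+\min_k(x_k-C_k)$. This proves part 1.

**Semiconvexity.** For smooth $1$-Lipschitz functions $f_i$ and weights $\nu_i\propto e^{-f_i/\beta}$,

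$$
\nabla^2\operatorname{smin}_if_i=\sum_i\nu_i\nabla^2f_i-\frac1\beta\operatorname{Cov}_\nu(\nabla f_i)\succeq\sum_i\nu_i\nabla^2f_i-\frac1\beta I .
$$

A soft minimum therefore raises the semiconvexity constant by at most $1/\beta$. Mollification extends this to nonsmooth $f_i$. Expectations average the constants, while translations and suprema preserve a common constant. By (2), every iterate is $(H(s)+1)/\beta$-semiconvex at $s$, and so is the limit. ∎

## C Proof of the Two Value Gaps

We prove the two inequalities of Proposition 3.3 in turn.

### C.1 The Low Price

Fix a policy $\pi$. Let $g_{t,k}$ be the infimum, over the adversary's continuations, of the expected reward $r_k$ from the current history under $\pi$. Then $g_0=J(\pi)$, and $g_t=r(s_t)$ at termination. At betting states $\mathbb E_t[g_{t+1}]=g_t$. At adversarial states $g_{t+1}\ge g_t$ coordinatewise.

Define promises by $P_0:=g_0$. Leave them unchanged at adversarial states. At betting states set

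$$
P_{t+1,k}:=P_{t,k}\,g_{t+1,k}/g_{t,k},\qquad 0/0:=0 .
$$

Then $0\le P_t\le g_t\le1$, and $P_t$ is a martingale against every adversary. Hence $x_t:=P_0-P_t$ is generated by fair lotteries, and $\mathbb E\sum_t|\Delta x_t|^2\le K$. At termination,

$$
r_k-C_k+x_{t,k}\ge J_k(\pi)-C_k\quad\text{for all }k .
$$

Let the adversary always select a successor that minimizes $V_\eta$, and apply (4) along the resulting play. The expected charges are at most $2K\eta$. Each adversarial move loses at most $\beta\ln2$, and the terminal soft minimum loses at most $\beta\ln K$. Since the account is bounded, optional stopping gives

$$
V_\eta(0,s_0)\ge\min_k(J_k(\pi)-C_k)-2K\eta-\beta\big(H(s_0)\ln2+\ln K\big).
$$

Take the supremum over $\pi$ and use the choice of $\beta$. ∎

### C.2 The High Price

**Rounding one lottery.** Let $\mathbb E[d]=0$ and $|d|\le2/\eta$. Put $\bar d:=d$ when $|d|>h$, and $\bar d:=\mathbb E[d\mid |d|\le h]$ otherwise. Then $\mathbb E[\bar d]=0$, and

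$$
\mathbb E|\bar d-d|^2\le\mathbb E\big[|d|^2\mathbf 1_{|d|\le h}\big],\qquad \mathbb E|\bar d|\le2\,\mathbb E\big[|d|\mathbf 1_{|d|>h}\big].
$$

The second bound holds because $\mathbb E[d\mathbf 1_{|d|\le h}]=-\mathbb E[d\mathbf 1_{|d|>h}]$.

Round each coordinate of $\bar d$, without bias, to one of its two neighbors in $h\mathbb Z$. Call the result $\tilde d$. Coordinate $k$ has conditional variance at most $h|\bar d_k|$. Therefore

$$
\mathbb E[\tilde d]=0,\qquad\mathbb E|\tilde d-d|^2\le2\sqrt K\,\mathbb E\phi_h(d)\le\eta^{-1}\mathbb E\phi_h(d). \tag{10}
$$

**A strategy in the grid game.** Write $V:=V_{\eta^{-2}}$. The agent keeps a virtual account $x_t$, which it updates with optimal lotteries for $V$. Its actual account $\tilde x_t$ receives the rounded bets. Let $\tau$ be the first time at which the game terminates or $|\tilde x_t|>2/\eta$. From then on it bets zero. The actual account stays in $\mathcal X$, since its coordinates have absolute value at most $4/\eta+h$.

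Up to time $\tau$, the process

$$
\Phi_t:=V(x_t,s_t)-\eta^{-1}|\tilde x_t-x_t|^2-\eta|x_t|^2
$$

is a submartingale. At an adversarial move, $V$ cannot decrease. At a betting move, the expected increase of $V$ is $\eta\,\mathbb E|d|^2+\eta^{-2}\mathbb E\phi_h(d)$, which covers the other two terms by (10). Since $\Phi$ is bounded above and $\tau$ is almost surely finite, $\mathbb E[\Phi_\tau]\ge V(0,s_0)$.

Let $a:=|\tilde x_\tau-x_\tau|$, and note that $a\le\eta/2+a^2/(2\eta)$. If the game terminates at $\tau$, the payoff is at least $V(x_\tau,s_\tau)-a\ge\Phi_\tau-\eta/2$.

Otherwise, Proposition 3.2(1) shows that the eventual payoff is at least $V(x_\tau,s_\tau)-1-a$. In this case $a+|x_\tau|>2/\eta$, so

$$
1\le\frac\eta4(a+|x_\tau|)^2\le\frac{a^2}{2\eta}+\eta|x_\tau|^2 .
$$

The payoff is again at least $\Phi_\tau-\eta/2$.

Every fair grid lottery is a mixture of vertices, and private memory does not increase the value of an SSG. Hence $\hat v(C)\ge V(0,s_0)-\eta$. ∎

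## D Proof of the Gradient Formula

*Proof of Theorem 3.4.* **The derivative in the price.** Define

$$
G(x,s):=\limsup_{u'\uparrow u,\ x'\to x}\frac{V_{u'}(x',s)-V_u(x',s)}{u-u'},
$$

where $x'=x$ is allowed. This function is bounded and vanishes at terminal states. Also $G(x_0,s_0)\ge-\partial_uV_u(x_0,s_0)$.

The soft minimum is concave in its arguments. Its gradient is (5), which is continuous in $x$. At an adversarial state it follows that

$$
G(x,s)\le\sum_{s'}\nu_u(s'|x,s)\,G(x,s').
$$

At a betting state, take a sequence $(u_i,x^i)$ that realizes the limit superior. Choose lotteries $\mu_i\in\mathcal L(s)$ that are optimal at $(u_i,x^i)$. Along a subsequence, their atoms and probabilities converge to those of a lottery $\mu$. By continuity, $\mu$ is optimal at $(u,x)$. Since $\mu_i$ is also available at price $u$,

$$
(V_{u_i}-V_u)(x^i,s)\le\mathbb E_{\mu_i}\big[(u-u_i)\phi_h(d)+(V_{u_i}-V_u)(x^i+d,s')\big].
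$$

Dividing by $u-u_i$ and passing to the limit gives

$$
G(x,s)\le\mathbb E_\mu[\phi_h(d)+G(x+d,s')].
$$

Let the agent use this $\mu$ at $(x,s)$. The play tree is finitely branching, so no measurability question arises. Iterating the two inequalities proves (7), because $G$ is bounded and the game terminates almost surely.

**The derivative in the account.** A semiconvex function has a nonempty Fréchet subdifferential everywhere. It is differentiable exactly where this set is a singleton. Suppose that $V_u(\cdot,s)$ is differentiable at $x$. At each next pair $(x',s')$ of positive probability, choose any subgradient of $V_u(\cdot,s')$ at $x'$.

The expectation of these subgradients is a subgradient of $V_u(\cdot,s)$ at $x$. At an adversarial state, this follows from the chain rule for the smooth increasing function $\operatorname{smin}$. At a betting state, it holds because the payoff of the fixed lottery $\mu$, as a function of the account, touches $V_u(\cdot,s)$ from below at $x$.

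The expectation therefore equals $\nabla V_u(x,s)$ for every choice of subgradients. Each of them must then be unique. By induction, $w_t$ exists along the play and $\mathbb E_t[w_{t+1}]=w_t$. This proves part 1.

**The covariation.** At adversarial and terminal states, $\Delta x_t=0$ and (8) is immediate. At a betting state, Proposition 3.2(2) gives

$$
w_{t+1}=\lambda+2\eta d+u\nabla\phi_h(d).
$$

Subtracting the conditional mean, we obtain

$$
\Delta y_t=-u\big(\nabla\phi_h(d)-\mathbb E_t\nabla\phi_h(d)\big).
$$

Thus $|\Delta y_t|\le4uh\le\rho$. Since $\mathbb E_t[d]=0$ and $\phi_h$ is convex with $\phi_h(0)=0$,

$$
\mathbb E_t\langle d,\Delta y_t\rangle=-u\,\mathbb E_t\langle d,\nabla\phi_h(d)\rangle\le-u\,\mathbb E_t\phi_h(d).
$$

This proves part 2.

**The cyclic sets.** Fix a betting state $s$, and write $V:=V_u(\cdot,s)$. For $e\in\mathbb R^K$ and $\theta\in(0,1)$, put $e':=\theta e/(1-\theta)$.

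Consider the following lottery at $x$. With probability $\theta$, use an optimal lottery at $x+e$ and add $e$ to its bet. Otherwise, use an optimal lottery at $x-e'$ and subtract $e'$ from its bet. This lottery is fair, because $\mathcal P(s)$ is convex. Since $u\phi_h$ is $(\rho/2)$-Lipschitz,

$$
V(x)\ge\theta\Big[V(x+e)-\eta|e|^2-\frac\rho2|e|\Big]+(1-\theta)\Big[V(x-e')-\eta|e'|^2-\frac\rho2|e'|\Big].
$$

Suppose that $V$ is differentiable at $x$. Subtract $V(x)$, divide by $\theta$, and let $\theta\to0$. In terms of $F:=\eta|\cdot|^2-V$, the result is

$$
\langle\nabla F(x),e\rangle\le F(x+e)-F(x)+\rho|e| .
$$

Let $\Gamma_s$ be the graph of $\nabla F$ over its points of differentiability. Summing the last inequality around a triangle gives (6). This proves part 3. ∎

## E Proof of the Martingale Inequality

This appendix proves Theorem 3.5. Set $\delta:=\kappa^2$, $c:=\kappa^3/16$, and $\psi(a):=\min(a^2,a)$. Write

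$$
Z_t:=\mathbf 1\{Y_t\in\Gamma\}\,|\langle\Delta x_t,\Delta y_t\rangle| .
$$

Let $\Theta(\rho)$ be the least constant such that

$$
\mathbb E\sum_tZ_t\le\Theta(\rho)\Big(1+\mathbb E\sum_t\psi(|\Delta Y_t|)\Big)
$$

for all $Y$ and $\Gamma$ that satisfy the hypotheses with parameter $\rho$. For $\rho\le1$, (9) gives $Z_t\le\psi(|\Delta Y_t|)$, so $\Theta(\rho)\le1$. We will show that

$$
\Theta(\rho)\le(1-c)\,\Theta(2\rho/\delta)\qquad\text{whenever }\rho\le\delta/2. \tag{11}
$$

Applying (11) a total of $\lfloor\ln(1/\rho)/\ln(2/\delta)\rfloor$ times gives $\Theta(\rho)\le2\rho^\alpha$, which proves the theorem.

### E.1 Blocks and Rescaling

We divide time into blocks. The first starts at the first time $t<m$ with $Y_t\in\Gamma$. For a block starting at $\sigma$, let $\sigma_1$ be the first $t>\sigma$ at which one of the following holds:

$$
t=m,\qquad|Y_t-Y_\sigma|\ge1,\qquad\operatorname{dist}(Y_t,\Gamma)\ge\kappa,\qquad|Y_t-Y_{t-1}|>\kappa .
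$$

Let $\sigma_2$ be the first $t\ge\sigma_1$ with $Y_t\in\Gamma$ or $t=m$. If $\sigma_2<m$, the next block starts at $\sigma_2$. Every nonzero $Z_t$ belongs to some interval $[\sigma,\sigma_1)$.

Fix a block and condition on its history up to $\sigma$. All expectations and probabilities below are conditional on this history. The hypotheses are invariant under translation, so we assume $Y_\sigma=0\in\Gamma$.

Let $J$ be the last increment before $\sigma_1$ if its norm exceeds $\kappa$, and let $J:=0$ otherwise. Call all other increments in $[\sigma,\sigma_1)$ *small*. Their sum $U:=Y_{\sigma_1}-J$ satisfies

$$
|U|\le2,\qquad\operatorname{dist}(U,\Gamma)<2\kappa,\qquad|U|<1\ \text{ if }J\ne0. \tag{12}
$$

For a symmetric matrix $A$ with $\frac12I\preceq A\preceq2I$, define

$$
|(x,y)|_A^2:=x^\top Ax+y^\top A^{-1}y,\qquad q_A:=\mathbb E\sum_{\text{small}}|\Delta Y_t|_A^2 .
$$

We also use the quantities

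$$
q:=q_I,\quad j:=\mathbb E\psi(|J|),\quad\iota:=\mathbb E|J|,\quad g:=\mathbb E\sum_{\sigma_1\le t<\sigma_2}\psi(|\Delta Y_t|),\quad p:=\Pr(\sigma_2=m).
$$

The block contributes $q+j+g$ to $\mathbb E\sum_t\psi(|\Delta Y_t|)$. Moreover, $\iota\le j/\kappa$ and $\Pr(J\ne0)\le j/\kappa^2$.

Orthogonality of martingale increments gives $\mathbb E|U+J|_A^2=q_A+\mathbb E|J|_A^2$. Expanding the square and using (12), we get

$$
\big|q_A-\mathbb E|U|_A^2\big|\le4\iota. \tag{13}
$$

Now apply the map $(x,y)\mapsto(A^{1/2}x,A^{-1/2}y)/\delta$ to $\Gamma$ and to the martingale on $[\sigma,\sigma_1]$. It multiplies every pairing $\langle x,y\rangle$ by $\delta^{-2}$. The images satisfy (6) and (9) with parameter $2\rho/\delta$. The definition of $\Theta$ thus gives

$$
\mathbb E\sum_{\sigma\le t<\sigma_1}Z_t\le\Theta(2\rho/\delta)\,\big(\delta^2+q_A+2\delta\iota\big).
$$

It suffices to find, for each block and each history, a matrix $A$ with

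$$
\delta^2+q_A+2\delta\iota\le(1-c)(q+j+g)+p/2. \tag{14}
$$

Indeed, the blocks are disjoint and at most one of them has $\sigma_2=m$. Summing (14) over blocks, taking unconditional expectations, and using $\frac12\le1-c$ then yields (11).

### E.2 The Case $j+g+p\ge\kappa^3$

Take $A=I$. By (12) and (13), $q\le4+4j/\kappa$. Also $2\delta\iota\le2\kappa j$. The right side of (14) minus the left side is therefore at least

$$
\Big(1-c-2\kappa-\frac{4c}\kappa\Big)j+(1-c)g+\frac p2-\kappa^4-4c\ \ge\ \frac{\kappa^3}2-\kappa^4-\frac{\kappa^3}4\ \ge\ 0 .
$$

### E.3 The Case $j+g+p<\kappa^3$

Here $\iota\le\kappa^2$.

**The small increments carry substantial variance.** The Huber function $\phi_1$ on $\mathbb R^{2K}$ satisfies

$$
\phi_1(a+e)-\phi_1(a)-\langle\nabla\phi_1(a),e\rangle\le4\psi(|e|).
$$

Summing along the martingale gives $\mathbb E\phi_1(Y_{\sigma_2}-Y_{\sigma_1})\le4g$.

If $|U|<1$, then $J\ne0$, or $\sigma_2=m$, or $|Y_{\sigma_2}-Y_{\sigma_1}|\ge\kappa$. Hence

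$$
\Pr(|U|<1)\le j/\kappa^2+p+4g/\kappa^2\le4\kappa .
$$

By (13),

$$
q\ge1-4\kappa-4\kappa^2\ge0.9. \tag{15}
$$

**The two components move in nearly orthogonal directions.** Write $U=(\xi,\zeta)$ and $J=(J_x,J_y)$. By (9) and optional stopping,

$$
\mathbb E\langle\xi+J_x,\zeta+J_y\rangle\le0 .
$$

The two cross terms together have absolute value at most $|J|$, by (12). Also $|\langle J_x,J_y\rangle|\le\rho|J|$. Together with $\mathbb E[U]=-\mathbb E[J]$, this gives

$$
\mathbb E\langle\xi,\zeta\rangle\le2\kappa^2,\qquad|\mathbb E U|\le\kappa^2. \tag{16}
$$

Apply (6) to the origin and two points $(x,y),(x',y')\in\Gamma$ of norm at most $3$. We obtain

$$
\langle x',y\rangle\le\langle x,y\rangle+\langle x',y'\rangle+12\rho .
$$

Let $U'=(\xi',\zeta')$ be an independent copy of $U$. By (12), both $U$ and $U'$ lie within $2\kappa$ of such points. Substituting them changes each of the three inner products by at most $10\kappa$. Since $\rho\le\kappa$,

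$$
\langle\xi',\zeta\rangle\le\langle\xi,\zeta\rangle+\langle\xi',\zeta'\rangle+42\kappa .
$$

The same argument with the origin in place of $U'$ gives $\langle\xi,\zeta\rangle+42\kappa\ge0$. Consequently,

$$
\langle\xi',\zeta\rangle^+\le\big(\langle\xi,\zeta\rangle+42\kappa\big)+\big(\langle\xi',\zeta'\rangle+42\kappa\big).
$$

By (16), the right side has expectation at most $84\kappa+4\kappa^2$. Independence and (16) also give $\mathbb E\langle\xi',\zeta\rangle\ge-\kappa^4$. Therefore $\mathbb E|\langle\xi',\zeta\rangle|\le170\kappa$.

Put $\Sigma_x:=\mathbb E[\xi\xi^\top]$ and $\Sigma_y:=\mathbb E[\zeta\zeta^\top]$. Since $|\langle\xi',\zeta\rangle|\le4$,

$$
\operatorname{tr}(\Sigma_x\Sigma_y)=\mathbb E\langle\xi',\zeta\rangle^2\le680\kappa. \tag{17}
$$

**Choice of the matrix.** Let $\Pi$ be the projection onto the eigenspaces of $\Sigma_x$ with eigenvalue greater than $1/(20K)$. Then $\operatorname{tr}((I-\Pi)\Sigma_x)\le0.05$. By (17),

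$$
\operatorname{tr}(\Pi\Sigma_y)\le20K\cdot680\kappa\le0.014 .
$$

Take $A:=\frac12\Pi+2(I-\Pi)$. Then

$$
\mathbb E|U|_A^2=\frac12\mathbb E|U|^2+\frac32\Big[\operatorname{tr}((I-\Pi)\Sigma_x)+\operatorname{tr}(\Pi\Sigma_y)\Big]\le\frac12\mathbb E|U|^2+0.1 .
$$

Two applications of (13) give $q_A\le q/2+0.1+6\kappa^2$. The left side of (14) is thus at most $q/2+0.2$. By (15), this is at most $(1-c)q$. This proves (14) and completes the proof. ∎

## F Approximation Analysis

This appendix proves Theorem 3.6.

### F.1 Stopping Games

Consider a stopping terminal game with at most $N$ states, and take $\eta$ and $h$ from Algorithm 1. Then $\rho=4h/\eta^2$ satisfies $\rho^\alpha=\eta^4/N$.

Take a point of differentiability $(u,x_0)$ and the play from Theorem 3.4. Put $Y_t:=(x_t,y_t)$. Since $\Delta w_t=2\eta\Delta x_t-\Delta y_t$, (8) gives

$$
\mathbb E_t|\Delta w_t|^2\ge4\eta^2\,\mathbb E_t|\Delta x_t|^2+\mathbb E_t|\Delta y_t|^2\ge4\eta^2\,\mathbb E_t|\Delta Y_t|^2 .
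$$

The martingale $w_t$ has norm at most $1$. Hence $\mathbb E\sum_t|\Delta Y_t|^2\le1/(4\eta^2)$.

The account moves only at betting states. Apply Theorem 3.5 to each $\Gamma_s$ and the first $m$ steps of the play, and let $m\to\infty$. With (7) and (8), this gives

$$
-u\,\partial_uV_u(x_0,s_0)\le\mathbb E\sum_t|\langle\Delta x_t,\Delta y_t\rangle|\le2N\rho^\alpha\Big(1+\frac1{4\eta^2}\Big)\le\eta^2 .
$$

By Rademacher's theorem, this holds for almost every $(u,x_0)$. Integrate in $u$ for almost every $x_0$, and extend to $x_0=0$ by continuity. Since $\eta\le1/5$,

$$
V_\eta(0,s_0)-V_{\eta^{-2}}(0,s_0)\le3\eta^2\ln(1/\eta)\le\eta .
$$

Proposition 3.3 now yields

$$
\hat v(C)\ge v(C)-(2K+3)\eta\ge v(C)-\epsilon. \tag{18}
$$

Neither the grid nor this bound depends on $H$ or $\beta$.

### F.2 General Games

For $\gamma\in(0,1)$, obtain $\mathcal G^\gamma$ from $\mathcal G^+$ by handing each quitting decision to chance, which quits with probability $1-\gamma$. This game is stopping and has at most $N$ states. Denote its max-min value and its grid value by $v_\gamma(C)$ and $\hat v_\gamma(C)$.

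Every fair lottery of $\mathcal G^\gamma$ is available in $\mathcal G^+$. By (18), the value returned by the algorithm therefore satisfies

$$
\hat v(C)\ge\hat v_\gamma(C)\ge v_\gamma(C)-\epsilon\qquad\text{for every }\gamma. \tag{19}
$$

Fix a policy $\pi$ of the original game, and let $\tau_k$ be the hitting time of $F_k$. In $\mathcal G^\gamma$, this policy guarantees $\min_\nu\mathbb E^{\pi,\nu}[\gamma^{\tau_k}]$ for objective $k$. These guarantees increase to a limit $a_k$ as $\gamma\uparrow1$.

The adversary's policies form a compact space in the product topology, and $\nu\mapsto\mathbb E^{\pi,\nu}[\gamma^{\tau_k}]$ is continuous. The sets $\{\nu:\mathbb E^{\pi,\nu}[\gamma^{\tau_k}]\le a_k\}$ are thus nonempty, compact, and nested. By monotone convergence, a policy in their intersection has $\Pr(\tau_k<\infty)\le a_k$. Hence $a_k\ge J_k(\pi)$.

It follows that $\sup_\gamma v_\gamma(C)\ge v(C)$, and (19) gives $\hat v(C)\ge v(C)-\epsilon$. The other inequalities of the theorem follow from Proposition 3.1, since $\mathcal G^+$ rewards objective $k$ only after $F_k$ has been visited.

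### F.3 Size of the Reduction

We have $1/\alpha=O(K^3\log(2K))$ and $\log(N/\eta)=O(K\log(2n/\epsilon))$. Consequently,

$$
|\mathcal X|\le\big(1+10/(\eta h)\big)^K\le(2n/\epsilon)^{O(K^6)} .
$$

The policy stores the account, the set $I$, and whether it has quit.

At a betting state, the polytope of lotteries has at most $2|\mathcal X|$ nonnegative variables and at most $K+2$ equality constraints. Each vertex has at most $K+2$ nonzero coordinates and is determined by its support. There are therefore at most $(2|\mathcal X|+1)^{K+2}$ vertices. Each is found by solving a rational linear system with at most $K+2$ unknowns. This gives the stated bounds on size and time. ∎

## G Limitations and Future Work

First, the result concerns additive approximation. It does not decide exact achievability, and for fixed $K$ its cost is polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$.

Second, the reduction does not itself solve SSGs. By Corollary 5.1(2), an unconditional fully polynomial scheme would require one for the single-objective problem.

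Third, the constants in Theorem 3.5 have not been optimized, and the resulting exponent is far too large for practical use. Proposition 3.1 holds for every grid, so a coarser grid still gives a certified lower bound. We do not know whether $\alpha$ can be taken independent of $K$.

Finally, Appendix F.2 uses the fact that reachability is approximated from below by stopping the play. Mean-payoff and parity objectives would need a different argument at that step.
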